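# NLOS Bias Folds the Network: A Sharp Threshold for Huber-Based Cooperative Localization in Dense WSNs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robust cooperative localization is commonly posed as the minimization of a Huber loss, with nonconvexity seen as the main obstacle to an accurate estimate. This paper shows that in large networks the global minimizer itself can be wrong. We consider sensors deployed evenly in a cube $L$ radio ranges wide, in any dimension $n\ge2$, surrounded by a layer of anchors. Range errors are independent and light-tailed. They are symmetric on line-of-sight links and positively biased on non-line-of-sight (NLOS) links, which occur with probability $P$. For large $L$ and in the limit of high node density, there is a sharp threshold $P_c$ of order $L^{-1/2}$. Below it, every global minimizer converges to the true positions. Above it, none does. For $P$ between $P_c$ and a small constant, every global minimizer is folded: a fraction of order $P$ of the map is mirror-reversed, and the mean error is of order $PL$, up to a factor $\log(2+P^2L)$. For fixed small $P$ and large $L$, folding already occurs at logarithmic node degree. In contrast, for small $P$ a consistent local minimizer exists for every $L$. When measured ranges are nonnegative, the primal-dual algorithm of Zhang, Shen, Wang and Varshney, started by neighbor averaging, is consistent as well.**

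***Index Terms*—Huber loss, wireless sensor network localization, NLOS, phase transition, geometric rigidity, origami**

## I. Introduction

Cooperative localization in a wireless sensor network (WSN) estimates the positions of $N$ sensors from $m$ anchors and from noisy ranges between neighboring nodes. Let $\mathcal V$ index the sensors and $\mathcal A$ the anchors. Let $x_i\in\mathbb R^n$ be the true position of node $i$, and let $d_{ij}$ be the range measured on a link $(i,j)\in\mathcal E$. Since NLOS propagation makes some ranges much too long, a standard estimator solves

$$\min_{p}\ \mathcal J_\varepsilon(p)=\sum_{(i,j)\in\mathcal E}j_\varepsilon\big(d_{ij}-|p_i-p_j|\big)\quad\text{subject to } p_j=x_j,\ j\in\mathcal A,\tag{1}$$

with the Huber function

$$j_\varepsilon(t)=\begin{cases}t^2/2,&|t|\le\varepsilon,\\ \varepsilon|t|-\varepsilon^2/2,&|t|>\varepsilon.\end{cases}\tag{2}$$

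Work on (1) has concentrated on its nonconvexity. The methods include majorization [2], a two-stage gradient scheme [3], and convex relaxation [4]. Zhang, Shen, Wang and Varshney [1] gave a distributed primal-dual algorithm that converges to a critical point, and found it more accurate in simulations than the relaxations they tested. For related semidefinite programs, error bounds and exact recovery conditions appear in [5], [6]. For a squared-distance loss with complete and exact data, adding dimensions removes all non-global local minima [7], [8]. Folded and flipped maps are well-known failures, usually attributed to bad local minima [9] or to nearly degenerate local geometry [10].

These works leave open whether the global minimizer of (1) stays near the truth as a range-limited network grows. We show that it does not, even with dense nodes, anchors on every side, and rare, independent outliers.

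The mechanism is mechanical. The Huber loss limits the force that each NLOS link exerts, but on average these links push their endpoints apart. The estimated network tends to expand by a factor $1+\Theta(P)$, and the anchors prevent this. The resulting compression costs order $P^2L^n$. A pleat can absorb the excess length, and since ranges do not detect reflections, its creases cost only order $L^{n-1}$. This suggests a transition when $P^2L$ is of order one. We prove the following under Assumptions 1 and 2 below.

- For large $L$ and high density, consistency of the global minimizer has a sharp threshold $P_c\asymp L^{-1/2}$. At the threshold, the mean error jumps from zero to order $\sqrt L$ radio ranges (Theorem 1).
- Between $P_c$ and a small constant $P_0$, we determine the mirrored fraction up to constants and the error up to a logarithm. A finite-sample version holds when $P$ exceeds a constant multiple of $P_c$ (Theorem 2).
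- For $P\le P_0$, a consistent local minimizer exists at every network size. With nonnegative ranges and a neighbor-averaging start, the algorithm of [1] is also consistent (Theorem 3). Above the threshold, solving (1) globally is therefore worse than running this local method.

**Table I. Behavior at high density, for large $L$**

| Estimate | Regime | Mean error | Mirrored fraction |
|---|---|---|---|
| Global minimizer | $P<P_c$ | $\to0$ | $0$ |
| Global minimizer | $P_c<P\le P_0$ | $PL$, up to $\log(2+P^2L)$ | $\asymp P$ |
| Algorithm of [1], as in Theorem 3 | $P\le P_0$ | $\to0$ | $0$ |

The analysis borrows from nonlinear elasticity, above all the rigidity theorem of [11]. The balance between squared strain and interface cost is familiar from solid phase transitions [12]–[14], and origami maps with prescribed boundary values were constructed in [15]. Those results do not cover (1), which is nonlocal, grows only linearly, and has no stress-free state under an additive bias.

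*Notation:* We write $|\cdot|$ for the Euclidean or Frobenius norm and for Lebesgue measure. We set $\hat z=z/|z|$ and $\Delta_zf(x)=f(x+z)-f(x)$. The positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants. They, and the fixed constants $c_0,c_1,K,L_0,P_0$, depend only on the model data $n,\varepsilon,r_0,\mu_0,\mu_1,\eta$ introduced below. The constant $P_0\le1/2$ is taken sufficiently small.

Put $h=j_1$. We use freely that $h$ is convex, that $h(s+t)\le2h(s)+2h(t)$, and that $h(kt)\le k^2h(t)$ for $k\ge1$. For $f\ge0$, splitting at $f=1$ gives

$$\int_Tf\le\Big(2|T|\int_Th(f)\Big)^{1/2}+2\int_Th(f).\tag{3}$$

*Organization:* Section II reformulates (1) as a problem about maps. Section III constructs a folded map of low cost. Section IV proves the threshold, Section V treats the algorithm, and Section VI concludes.

## II. Problem Reformulation

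The radio range is the unit of length. Let $L\ge1$ and the density $\rho\ge2$ be integers. Put $\Omega=(0,L)^n$ and $\Omega_k=(-k,L+k)^n$, where $n\ge2$. Fix a minimum link length $r_0\in[0,1/4]$, and let $A=\{z:r_0\le|z|\le1\}$.

*Assumption 1 (Even deployment):* There are $N=\rho L^n$ sensors in $\Omega$ and $m=\rho|\Omega_1\setminus\Omega|$ anchors in $\Omega_1\setminus\Omega$. Each of these two regions is partitioned into cells $\mathcal C_i\subset B(x_i,a)$ of volume $1/\rho$, one for each of its nodes. Distinct nodes are linked exactly when $x_i-x_j\in A$.

*Assumption 2 (Range errors):* We have $d_{ij}=|x_i-x_j|+\xi_{ij}$, where the $\xi_{ij}$ are independent with law $(1-P)\mu_0+P\mu_1$. Under both $\mu_0$ and $\mu_1$, the variable $|\xi|$ has a finite exponential moment. The law $\mu_0$ is symmetric, with $\mu_0((-\varepsilon,\varepsilon))>0$. The NLOS law satisfies $\beta:=\int j_\varepsilon'\,d\mu_1>0$.

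Gaussian noise with exponential outliers, as simulated in [1], satisfies Assumption 2. The resolution of the network is

$$\omega=a+\sqrt{(\log N)/\rho},\tag{4}$$

and *high density* means $\omega\to0$ with $L$ and $P$ fixed. Jittered grids have $a\le C\rho^{-1/n}$. For independent uniform positions, one can take $a\to0$ in probability as $\rho\to\infty$ with $L$ fixed [16].

Call $y=\mathrm{id}+u$ *admissible* if $u\in L^1(\mathbb R^n;\mathbb R^n)$ vanishes outside $\Omega$. Fix a smooth even probability density $\eta$ supported in $B(0,1/16)$. The smoothed map and the *mirrored set* of $y$ are

$$v=y*\eta,\qquad V=\{x:\det\nabla v(x)\le0\}.$$

An estimate $p$ defines the admissible map $y_p$ with $u=p_i-x_i$ on $\mathcal C_i$. We measure its quality by

$$\operatorname{Err}(p)=\frac1N\sum_{i\in\mathcal V}|p_i-x_i|=\frac{\|u\|_1}{L^n},\qquad \operatorname{Fold}(p)=\frac{|V|}{L^n}.\tag{5}$$

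Lower bounds on $\operatorname{Err}$ also hold for the root mean square error.

Let $\Phi_P(t)=\mathbb E\,j_\varepsilon(t-\xi)$, and let $t(x,z)=|\Delta_zy(x)|-|z|$ be the stretch of a link. With double integrals taken over $x\in\Omega_2$ and $z\in A$, define

$$F_P(y)=\iint[\Phi_P(t)-\Phi_P(0)],\qquad G(y)=\iint t,\qquad D_\lambda(y)=\iint h\big(|\Delta_zy|-\lambda|z|\big).\tag{6}$$

We write $D=D_1$. Thus $F_P$ is the expected loss relative to the truth, $G$ is the total excess length, and $D_\lambda$ measures how far $y/\lambda$ is from preserving link lengths. For vectors $b\ne0$ and $w$,

$$0\le|b+w|-|b|-\hat b\cdot w\le\min\{|w|^2/(2|b|),\,2|w|\}.\tag{7}$$

Hence $t-\hat z\cdot\Delta_zu\ge0$. Since $\int\Delta_zu\,dx=0$, this nonnegative function has integral $G$. In particular, $G\ge0$ and $\iint|\hat z\cdot\Delta_zu|\le2\iint|t|$.

Telescoping gives $\|\hat z\cdot u\|_1\le CL\|\hat z\cdot\Delta_zu\|_1$ for $|z|\ge1/2$. Averaging over $z$ and using (3), we obtain

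$$G+\|u\|_1/L\le C\big(\sqrt{L^nD}+D\big).\tag{8}$$

Next, $\Phi_P'(0)=-P\beta$, $|\Phi_P'|\le\varepsilon$, and $\Phi_P''(t)=\Pr(|t-\xi|<\varepsilon)\le1$ almost everywhere. For $P\le1/2$, we also have $\Phi_P''\ge c$ on a fixed interval $[-2t_0,2t_0]$. So for $|s|\le t_0$ and all $t$,

$$c\,h(t-s)\le\Phi_P(t)-\Phi_P(s)-\Phi_P'(s)(t-s)\le C\,h(t-s).\tag{9}$$

Taking $s=0$ gives

$$F_P\ge cD-P\beta G.\tag{10}$$

Together with (8), this shows that for $P\le P_0$,

$$F_P(y)\le0\ \Longrightarrow\ D(y)\le CP^2L^n.\tag{11}$$

The functional $F_P$ is affine in $P$, and $F_0\ge0$. Therefore the values $P\in[0,1]$ for which $F_P\ge0$ on all admissible maps form a closed interval $[0,P_c]$. This defines the threshold $P_c=P_c(L)$.

*Lemma 1 (Sampling):* Let $H(p)=2\rho^{-2}(\mathcal J_\varepsilon(p)-\mathcal J_\varepsilon(x))$, and let $\omega\le c$. With probability at least $1-1/N$,

$$|H(p)-F_P(y_p)|\le C\omega\,(L^n+D(y_p))\quad\text{for all feasible }p.\tag{12}$$

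On this event, (1) has a global minimizer. Every global minimizer $\hat p$ satisfies

$$F_P(y_{\hat p})\le F_P(y)+C(1+\ell)\,\omega L^n\tag{13}$$

for every admissible $\ell$-Lipschitz map $y$.

*Proof:* See Appendix A. ∎

The next lemma replaces the additive bias by a dilation.

*Lemma 2 (Equivalent dilation):* For $0<P\le P_0$ there are $\delta\asymp P$ and $\kappa\asymp P^2$ such that, with $\lambda=1+\delta$, every admissible $y$ satisfies

$$cD_\lambda(y)\le F_P(y)+\kappa|\Omega_2|\le CD_\lambda(y).$$

*Proof:* See Appendix C. ∎

## III. A Folded Map From a Proximal Operator

By Lemma 2, a map of low cost should enlarge almost every link by the factor $\lambda$ while fixing the anchors. We build one from a reflected proximal map $2\,\mathrm{prox}-\mathrm{id}$. Such maps are classically nonexpansive, and for a piecewise affine convex function they are piecewise isometries. The resulting crease pattern is related to the mixed complex of [17] and to the twist tessellations of [18]. As in [15], it becomes finer toward the boundary.

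*Lemma 3 (Origami):* For $0<\delta\le1/2$ and $\lambda=1+\delta$, there is an admissible $\lambda$-Lipschitz map $y^\star$ with

$$D_\lambda(y^\star)\le CL^{n-1}\log(2+\delta^2L).$$

*Proof:* *Step 1: a family of balls.* Let $\varrho(x)=\operatorname{dist}(x,\Omega^c)$ and $s_k=2^k\delta^{-2}$ for $k\ge0$. In each layer $\{s_k\le\varrho<2s_k\}$, choose a maximal $s_k/4$-separated set of centers $b$, and give them the radius $r_b=s_k/2$.

The open balls $B(b,r_b)$ cover $\{\varrho\ge s_0\}$. On each closed ball we have $r_b\le\varrho\le5r_b$, and each closed ball meets at most $C$ others. Layer $k$ has at most $C(L/s_k)^{n-1}$ centers, and it is empty if $s_k>L/2$. Hence

$$\sum_br_b^{n-1}\le CL^{n-1}\log(2+\delta^2L).\tag{14}$$

*Step 2: the map.* Define the convex function

$$g(\zeta)=\max\Big\{\tfrac12|\zeta|^2,\ \max_b\big(b\cdot\zeta-\tfrac12|b|^2+\tfrac12r_b^2\big)\Big\}.$$

The affine piece indexed by $b$ exceeds the quadratic piece exactly on $B(b,r_b)$. Put $\theta=\delta/(2\lambda)\le1/6$. Minimizing $\frac{1-\theta}2|\zeta|^2+\theta g(\zeta)-x\cdot\zeta$ shows that each $x$ has a unique representation

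$$x=(1-\theta)\zeta+\theta\pi,\qquad\pi\in\partial g(\zeta).$$

Set $y^\star(x)=\lambda\big((1-\theta)\zeta-\theta\pi\big)$. Outside $\Omega$ we have $\zeta=\pi=x$, so $y^\star(x)=\lambda(1-2\theta)x=x$.

The increments between any two points satisfy

$$|\Delta y^\star|^2/\lambda^2=|\Delta x|^2-4\theta(1-\theta)\,\Delta\zeta\cdot\Delta\pi.\tag{15}$$

By convexity, $\Delta\zeta\cdot\Delta\pi\ge0$. Thus $y^\star$ is $\lambda$-Lipschitz, and $(1-\theta)|\Delta\zeta|\le|\Delta x|$.

Let $I(x)$ be the set of pieces that attain the maximum at $\zeta$. The vector $\pi$ is a convex combination of their gradients. Every $b\in I(x)$ satisfies $|b-\zeta|\le r_b\le\varrho(\zeta)$, so $|x-\zeta|\le\theta\varrho(\zeta)$. It follows that $b\in I(x)$ implies $|x-b|\le2r_b$. Also, if the quadratic piece belongs to $I(x)$, then $\varrho(\zeta)<s_0$ and hence $\varrho(x)<2s_0$.

*Step 3: links with $I(x)=I(x+z)$.* All active pieces have the same increment along such a link. Therefore

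$$\Delta\zeta\cdot\Delta\pi=\tfrac12(\alpha+\alpha')|\Delta\zeta|^2,$$

where $\alpha,\alpha'\in[0,1]$ are the weights of the quadratic piece at the two ends. By (15), the residual $|\Delta_zy^\star|-\lambda|z|$ is zero if the quadratic piece is inactive, and is $O(\delta)$ otherwise. These links contribute at most $C\delta^2s_0L^{n-1}=CL^{n-1}$.

*Step 4: the remaining links.* For a set $I$ containing a center $b$, let $X_I=\{x:I(x)=I\}$. For each $b$, at most $C$ of these sets are nonempty. Each is described by a first-order formula of bounded size, whose parameters are $\theta$ and the balls meeting the closed ball at $b$.

The fibers of a semialgebraic family have a bounded number of connected components [19, Ch. 3]. So every line meets $X_I$ in at most $C$ intervals. Since $X_I$ has diameter at most $4r_b$, the set of $x$ for which exactly one of $x,x+z$ lies in $X_I$ has measure at most $Cr_b^{n-1}$.

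Every link with $I(x)\ne I(x+z)$ is counted in this way, and its residual is at most $2$ in absolute value. Now (14) completes the proof. ∎

## IV. Threshold Analysis

The lower bounds rest on three lemmas about an arbitrary admissible map $y$. They are proved in Appendix D.

*Lemma 4 (Cost of mirrored volume):* Put $Y=D+|V|$. Then

$$G+\int h(|\nabla v-I|)\le CY,\qquad Y\le C\sqrt L\,D,\qquad |V|\le C\big(\sqrt{L^nD}+D\big).$$

Moreover, $V=\emptyset$ whenever $D\le c_0$.

*Lemma 5 (No small profitable fold):* For each $k\ge1$ there are $c(k),L(k)>0$ with the following property. If $L\ge L(k)$, $P\le k/\sqrt L$ and $F_P(y)<0$, then

$$|V|\ge c(k)L^{n-1/2},\qquad\|u\|_1\ge c(k)L^{n+1/2}.$$

*Lemma 6 (Few creases force a large error):* Let $0<\delta\le c$, $\lambda=1+\delta$ and $\delta^{-2}\le s\le L$. If $sD_\lambda(y)\le c_1L^n$, then $\|u\|_1\ge c\,\delta sL^n$.

We now state the main results. Write $\Lambda=\log(2+P^2L)$.

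**Theorem 1 (Sharp folding threshold):** Let Assumptions 1 and 2 hold, and let $L\ge L_0$. Then

$$c/\sqrt L\le P_c(L)\le C/\sqrt L.$$

Fix $L$ and $P$, and let $\omega\to0$. With probability tending to one, every global minimizer $\hat p$ of (1) satisfies the following.

1. If $P<P_c$, then $\operatorname{Err}(\hat p)=O(\sqrt\omega)$ and $\operatorname{Fold}(\hat p)=0$. The implied constant depends on $L$ and $P$.
2. If $P>P_c$, then $\operatorname{Err}(\hat p)$ is bounded away from zero.
3. If $P_c<P\le P_0$, then

$$cPL/\Lambda\le\operatorname{Err}(\hat p)\le CPL,\qquad cP\le\operatorname{Fold}(\hat p)\le CP.$$

**Theorem 2 (Folding at finite density):** Let Assumptions 1 and 2 hold, with $K/\sqrt L\le P\le P_0$ and $\omega\le cP^2$. With probability at least $1-1/N$, every global minimizer satisfies

$$cP\min\{L/\Lambda,\,1/\omega\}\le\operatorname{Err}(\hat p)\le CPL,\qquad cP\le\operatorname{Fold}(\hat p)\le CP.$$

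*Proof of Theorem 2:* Work on the event of Lemma 1, and put $y=y_{\hat p}$. Lemmas 2 and 3 and inequality (13) give

$$\max\{F_P(y^\star),F_P(y)\}\le-\kappa|\Omega_2|+CL^n(\Lambda/L+\omega).\tag{16}$$

By taking $K$ large and the constant in $\omega\le cP^2$ small, we can make $\Lambda/L+\omega$ as small a multiple of $P^2$ as we wish. The right side of (16) is then at most $-cP^2L^n$. The two upper bounds follow from (11), (8) and Lemma 4.

By (10), we have $G\ge cPL^n$. Lemma 4 and (11) then give

$$|V|\ge(cP-CP^2)L^n,$$

which is the lower bound on $\operatorname{Fold}$, since $P_0$ is small.

Finally, Lemma 2 and (16) give $D_\lambda(y)\le CL^n(\Lambda/L+\omega)$. Take $s=c/(\Lambda/L+\omega)$, with $c$ so small that $s\le L$ and $sD_\lambda(y)\le c_1L^n$. Since $\Lambda/L+\omega$ is a sufficiently small multiple of $P^2$, we also have $s\ge\delta^{-2}$. Lemma 6 gives the lower bound on $\operatorname{Err}$. ∎

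*Proof of Theorem 1:* By (10) and Lemma 4, $F_P\ge(c-CP\sqrt L)D$ for $P\le1/2$. Hence $P_c\ge c/\sqrt L$. Choose $L_0\ge\max\{L(K),(K/P_0)^2\}$. At $P=K/\sqrt L$, Lemmas 2 and 3 give $F_P(y^\star)<0$ as above, so $P_c<K/\sqrt L$.

Let $P<P_c$. Since $F_P$ is affine in $P$,

$$F_P\ge(1-P/P_c)F_0\ge c(1-P/P_c)D.$$

Taking $y=\mathrm{id}$ in (13) yields $D(y_{\hat p})=O(\omega)$. Part 1 follows from (8) and Lemma 4.

Let $P>P_c$. We have $|F_P(y)-F_P(y')|\le C\|y-y'\|_1$, so by density some admissible Lipschitz map has $F_P<0$. By (13), $F_P(y_{\hat p})$ is eventually below a fixed negative number. The same continuity estimate, with $y'=\mathrm{id}$, proves part 2.

For $P\ge K/\sqrt L$, part 3 follows from Theorem 2. For $P_c<P<K/\sqrt L$, we have just shown that $F_P(y_{\hat p})<0$. The upper bounds follow from (11), (8) and Lemma 4, and the lower bounds follow from Lemma 5. ∎

*Remark 1 (Node degree):* For a jittered grid and fixed $P\in(0,P_0]$, the condition $\omega\le cP^2$ holds once $\rho\ge C(P)\log N$. Folding therefore occurs at logarithmic degree for all large $L$.

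*Remark 2 (Sign of the bias):* If instead $\beta\le0$ and $P\le1/2$, then (10) gives $F_P\ge cD$, and global minimizers are consistent for every $L$. The transition is caused by the positive sign of NLOS errors.

## V. Consistency of the Primal-Dual Algorithm

At an iterate $p^t$, Algorithm 1 of [1] forms the residuals $e_{ij}=|p_i^t-p_j^t|-d_{ij}$ and the symmetric weights $w_{ij}=\varepsilon/\max\{\varepsilon,|e_{ij}|\}$. It also forms the unit vectors $q_{ij}$ along $p_i^t-p_j^t$, with $q_{ij}=0$ when the two points coincide. It then performs one Gauss–Seidel sweep on $M^t(p)+\frac\tau2|p-p^t|^2$, where

$$M^t(p)=\mathcal J_\varepsilon(p^t)+\sum_{(i,j)\in\mathcal E}\frac{w_{ij}}2\Big(|p_i-p_j|^2-2d_{ij}\,q_{ij}\cdot(p_i-p_j)+d_{ij}^2-e_{ij}^2\Big).$$

The same sweep with $w_{ij}=1$, $q_{ij}=0$ and $\tau=0$ is *neighbor averaging*. It computes Tutte's barycentric embedding [20].

**Theorem 3 (Local solutions do not fold):** Let Assumptions 1 and 2 hold. Fix any $L\ge1$ and $P\le P_0$, and let $\omega\to0$.

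1. With probability tending to one, (1) has a local minimizer with $\operatorname{Err}=O(\sqrt\omega)$ and $\operatorname{Fold}=0$.
2. From any start, neighbor averaging converges to a point with $\operatorname{Err}\le CL^2a$.
3. Suppose $\xi_{ij}\ge-r_0$ almost surely, so that $d_{ij}\ge0$. Let $\tau\ge0$, and let $\operatorname{Err}(p^0)\to0$ in probability, as holds after enough averaging sweeps. Then $\sup_t\operatorname{Err}(p^t)\to0$ in probability. With probability tending to one, $\operatorname{Fold}(p^t)=0$ for all $t$.

*Proof:* The set $\mathcal W=\{p:D(y_p)\le c_0\}$ is compact by (8). On $\mathcal W$, Lemma 4 gives $V=\emptyset$ and $G\le CD$. Thus (10) and (12) imply

$$H(p)\ge cD(y_p)-C\omega L^n,\qquad p\in\mathcal W.\tag{17}$$

A minimizer of $H$ over $\mathcal W$ has $H\le0$, hence $D=O(\omega)$. It is therefore interior to $\mathcal W$, and (8) proves part 1.

For part 2, let $a\le1/8$. Two points of $\Omega_1$ at distance between $1/2$ and $3/4$ then lie in the cells of linked nodes. Telescoping gives, with $u_i=p_i-x_i$,

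$$\|u\|_2^2\le CL^2\rho^{-2}\sum_{\mathcal E}|u_i-u_j|^2.$$

So $\sum_{\mathcal E}|p_i-p_j|^2$ is strictly convex, and Gauss–Seidel converges to its minimizer. At that point,

$$\sum_{\mathcal E}|u_i-u_j|^2=-\sum_{i\in\mathcal V}u_i\cdot\sum_{j\sim i}(x_i-x_j).$$

Comparison with $\rho\int_Az\,dz=0$ bounds each inner sum by $Ca\rho$. Hence $\|u\|_2^2\le CL^2a\|u\|_1$, and Cauchy–Schwarz gives part 2.

For part 3, the concavity of $s\mapsto j_\varepsilon(\sqrt s)$ and the condition $d_{ij}\ge0$ give $\mathcal J_\varepsilon\le M^t$, with equality at $p^t$. The function $M^t$ is convex, and $M^t(p^{t+1})\le M^t(p^t)$. Thus $\mathcal J_\varepsilon\le\mathcal J_\varepsilon(p^0)$ along the whole polygonal path through the iterates.

At $p^0$, both $D$ and $|F_P|$ are at most $C\|u\|_1=o(1)$, so $H(p^0)=o(1)$ by (12). By (17), the continuous function $D$ cannot reach $c_0$ along the path. Applying (17) again gives $D=o(1)$ uniformly along the path. Now use (8) and Lemma 4. ∎

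When $L\ge L_0$ and $P>P_c$, Theorem 1 shows that the accurate local minimizer in part 1 is not global. Part 3 shows that the algorithm preserves consistency. It does not claim that the algorithm improves the rate of its initialization.

## VI. Conclusions

In dense, evenly deployed networks surrounded by anchors, the global minimizer of the Huber loss tolerates an NLOS probability only of order $L^{-1/2}$. Beyond that it folds discontinuously, although for small $P$ an accurate local minimizer survives. A lower objective value can then indicate a worse estimate, which gives a statistical reason to use well-initialized local methods such as that of [1].

The constants were not optimized, and no numerical value of $P_c$ is claimed. It remains open whether the logarithm in Theorem 1 can be removed, and what happens with uneven deployments or few anchors.

## Appendix A: Proof of Lemma 1

*The mean.* Put $t_{ij}=|p_i-p_j|-|x_i-x_j|$. Then $\mathbb EH(p)$ is the sum, over ordered links, of the integrals of $\Phi_P(t_{ij})-\Phi_P(0)$ over $\mathcal C_i\times\mathcal C_j$.

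For $(x,x+z)\in\mathcal C_i\times\mathcal C_j$ we have $|t(x,z)-t_{ij}|\le4a$. The stretch $t$ vanishes if $i=j$, and also if $z\in A$ and one endpoint lies outside $\Omega_1$. Otherwise, the conditions $(i,j)\in\mathcal E$ and $z\in A$ agree unless $|z|$ is within $2a$ of $r_0$ or $1$. Therefore

$$|\mathbb EH(p)-F_P(y_p)|\le CaL^n+Ca\sup_{|z|\le2}\|\Delta_zu\|_1.$$

The function $z\mapsto\|\Delta_zu\|_1$ is subadditive. Write $z/16=z'+(z/16-z')$ and average over $1/2\le|z'|\le3/4$. This bounds the supremum by $C\int_A\|\Delta_{z'}u\|_1dz'$. Since $|\Delta_{z'}u|\le|t|+2$, the latter is at most $C(L^n+D)$.

*The fluctuation.* We have $H-\mathbb EH=2\rho^{-2}\sum(X_{ij}-\mathbb EX_{ij})$, where

$$X_{ij}=j_\varepsilon(t_{ij}-\xi_{ij})-j_\varepsilon(t_{ij})-j_\varepsilon(\xi_{ij}).$$

There are at most $C\rho N$ terms. Each is $2\varepsilon$-Lipschitz in $t_{ij}$ and satisfies $|X_{ij}|\le2\varepsilon|\xi_{ij}|$. Since $\rho\ge\log N$, Bernstein's inequality bounds the centered sum at a fixed $p$ by $kN\sqrt{\rho\log N}$, except with probability $2e^{-ckN\log N}$, for any $k\ge1$.

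The set $\{\max_i|p_i-x_i|\le N^4\}$ has a $1/N$-net of size $e^{CN\log N}$. A union bound with $k$ large gives $|H-\mathbb EH|\le C\omega L^n$ on this set, except with probability $1/(2N)$.

With the same exceptional probability, $\sum|\xi_{ij}|\le C\rho N$, and then $|H-\mathbb EH|\le CL^n$ everywhere. Outside the set above we have $\|u\|_1\ge N^3$, so (8) gives $L^n+D\ge cN^2$. Since $\omega\ge cN^{-1/2}$, it follows that $L^n\le C\omega(L^n+D)$ there. This proves (12).

*The minimizers.* The bound $\Phi_P(t)-\Phi_P(0)\ge\varepsilon|t|-C$ and (12) give $H\ge cD-CL^n$. By (8), $H$ is coercive. Every minimizer has $H\le0$, and so $D\le CL^n$.

Given an admissible $\ell$-Lipschitz $y$, put $p_i=y(x_i)$. Then $|y_p-y|\le(1+\ell)a$ and $D(y_p)\le C(1+\ell)L^n$. Applying (12) to both sides of $H(\hat p)\le H(p)$ proves (13). ∎

## Appendix B: Three Rigidity Lemmas

Fix an admissible $y$ and $\lambda\in[1,2]$, and put $\varphi=\operatorname{dist}(\nabla v,\lambda O(n))$. Note that $y=v=\mathrm{id}$ at distance more than $1/16$ from $\Omega$.

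Divide $\overline{\Omega}_1$ into congruent closed cubes, called *tiles*, whose diameter is at most $1/16$ and whose side depends only on $n$. A tile is *good* if $|\nabla v-\lambda R|\le1/(2n)$ throughout it for some $R\in O(n)$. Otherwise it is *bad*. The determinant of $\nabla v$ can vanish only on bad tiles.

*Lemma 7 (Local rigidity):* There are at most $CD_\lambda$ bad tiles, and

$$\int_{\Omega_1}\big[h(|y-v|)+h(\varphi)+h(|\nabla^2v|)\big]\le CD_\lambda.$$

*Proof:* For $x\in\Omega_1$, let $e(x)$ be the integral defining $D_\lambda$, restricted to base points in $B(x,1)$. Put $r(x',x'')=|y(x')-y(x'')|/\lambda-|x'-x''|$.

Take a regular simplex of side $3/4$ centered at $x$. Choose points $b_0,\dots,b_n$ in balls of a small fixed radius around its vertices. These points form a uniformly nondegenerate simplex. Their mutual distances, and their distances to points of $B=B(x,1/8)$, lie in $[1/4,1]$. By averaging, we may choose them so that

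$$\sum_{k<l}h(r(b_k,b_l))+\sum_k\int_Bh(r(b_k,x'))\,dx'\le Ce(x).$$

We use two elementary facts:

- Any points $b_0',\dots,b_n'$ can be moved by a Euclidean isometry to within $C\max_{k,l}\big||b_k'-b_l'|-|b_k-b_l|\big|$ of $b_0,\dots,b_n$.
- For $w\in\mathbb R^n$ and $x'\in B$, we have $|w-x'|\le C\max_k\big||w-b_k|-|x'-b_k|\big|$.

Both follow from the triangle inequality when the maximum exceeds a small constant. Otherwise, the first follows by comparing Gram matrices, since the matrix square root is Lipschitz near a positive definite matrix. The second follows because the differences $|w-b_k|^2-|w-b_0|^2$ form a uniformly invertible affine function of $w$.

Apply these facts to $y/\lambda$. They give an affine map $M$ with gradient $\lambda R$, $R\in O(n)$, such that $\int_Bh(|y-M|)\le Ce(x)$. Convolution with $\eta$ preserves $M$, so Jensen's inequality gives

$$h\big(|v-M|+|\nabla v-\lambda R|+|\nabla^2v|\big)\le Ce(x)\quad\text{on }B(x,1/16).$$

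Integrating these estimates over $x$ proves the integral bound. The center of a bad tile has $e(x)\ge c$, and the unit balls around the centers have bounded overlap. This proves the count. ∎

*Lemma 8 (Rigidity on a cube):* Let $Q$ be a cube, with $Q\subset\Omega_1$ or $\lambda=1$. There is $R\in SO(n)$ such that

$$\int_Qh(|\nabla v-\lambda R|)\le C\int_Qh(\varphi)+C|V\cap Q|.$$

Moreover, for every $R\in O(n)$ we have pointwise

$$|\operatorname{sym}(R^T\nabla v)-\lambda I|\le C\varphi+Ch(|\nabla v-\lambda R|).\tag{18}$$

*Proof:* We use two results from [11, Prop. A.1 and Thm. 3.1]. By scaling, their constants are the same for all cubes.

- For $f\in W^{1,1}(Q;\mathbb R^n)$ there is a $C$-Lipschitz $w$ with $|\{w\ne f\}|\le C\int_{\{|\nabla f|>2\sqrt n\}}|\nabla f|$.
- For $w\in W^{1,2}(Q;\mathbb R^n)$ there is $R\in SO(n)$ with $\int_Q|\nabla w-R|^2\le C\int_Q\operatorname{dist}^2(\nabla w,SO(n))$.

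Take $f=v/\lambda$ and $S=\int_Qh(\operatorname{dist}(\nabla f,SO(n)))$. Then $|\{w\ne f\}|\le CS$. Since $\nabla w$ is bounded and equals $\nabla f$ almost everywhere on $\{w=f\}$, we get $\int_Q|\nabla w-R|^2\le CS$.

On $\{w\ne f\}$, use $|\nabla f-R|\le\operatorname{dist}(\nabla f,SO(n))+C$. Altogether, $\int_Qh(|\nabla f-R|)\le CS$. The first claim follows because $\operatorname{dist}(\nabla f,SO(n))\le\varphi+C\mathbf 1_V$.

For (18), let $\lambda O$ be a nearest point of $\lambda O(n)$ to $\nabla v$. Then $I-\operatorname{sym}(R^TO)=\frac12(O-R)^T(O-R)$. Since $|O-R|$ is bounded,

$$|O-R|^2\le Ch(|O-R|)\le C\varphi+Ch(|\nabla v-\lambda R|).\qquad∎$$

*Lemma 9 (Slicing):* Let $Q$ be an axis-parallel cube of side $s\ge1$, with $Q\subset\Omega_1$ or $\lambda=1$. Let $Q'$ be the concentric cube of side $s/2$. Let $\nu$ be the number of bad tiles meeting $Q$, and let $T$ be the union of the axis-parallel chords of $Q$ that meet $V$. Then

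$$|V\cap Q'|\le\nu+C\int_T(\lambda-1+\varphi)+\frac Cs\int_{T\setminus Q'}|v-\mathrm{id}|.\tag{19}$$

If $|V\cap Q|\le|Q|/2$, then $|T|\le Cs\nu$. Otherwise, $|Q\setminus V|\le Cs\nu$.

*Proof:* Take a cutoff $0\le\chi\le1$ supported in $Q$, with $\chi=1$ on $Q'$ and $|\nabla\chi|\le C/s$. Let $T_k$ be the union of the chords in direction $k$ that meet $V$. Integration by parts along these chords gives

$$\int_{T_k}\chi\,(|\partial_kv|-\partial_kv_k)=\int_{T_k}\chi\,(|\partial_kv|-1)+\int_{T_k}(v-\mathrm{id})_k\,\partial_k\chi.$$

The integrand on the left is nonnegative, and $|\partial_kv|-1\le\lambda-1+\varphi$. At a point of $V$ in a good tile, the matrix $R$ of that tile has determinant $-1$, so $\operatorname{tr}R\le n-2$. At such a point, $\sum_k(|\partial_kv|-\partial_kv_k)\ge2\lambda-1\ge1$. Summing over $k$ proves (19).

The chords that meet a bad tile cover volume at most $ns\nu$. Every other chord lies either inside $V$ or outside $V$. Join two independent uniform points of $Q$ by changing one coordinate at a time. Each leg lies on a uniformly distributed chord in its direction. With $f=|V\cap Q|/|Q|$, this gives

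$$\min\{f,1-f\}\le2f(1-f)\le n\nu s^{1-n}.$$

Both alternatives follow, since $|T|\le|V\cap Q|+ns\nu$. ∎

## Appendix C: Proof of Lemma 2

The function $\delta\mapsto\int_A\Phi_P'(\delta|z|)|z|\,dz$ equals $-P\beta\int_A|z|\,dz$ at zero. Its slope is between $c$ and $C$ on $[0,t_0]$, so it has a root $\delta\asymp P$. Put

$$\sigma(z)=\Phi_P'(\delta|z|),\qquad\kappa=\int_A[\Phi_P(0)-\Phi_P(\delta|z|)]\,dz.$$

Then $|\sigma|\le CP$. Since $\sigma$ is radial, polar coordinates give

$$\int_A\sigma(z)\,|Mz|\,dz=0\quad\text{for every matrix }M.\tag{20}$$

Apply (9) with $s=\delta|z|$ and use (20) with $M=I$. This gives $\kappa\asymp P^2$ and

$$cD_\lambda\le F_P+\kappa|\Omega_2|-\iint\sigma t\le CD_\lambda.$$

It therefore suffices to prove $|\iint\sigma t|\le CPD_\lambda$. By a translation in $x$ and by (20),

$$\iint\sigma t=\int_A\sigma(z)\Gamma(z)\,dz,\qquad\Gamma(z)=\int\Big(\big|y(x+\tfrac z2)-y(x-\tfrac z2)\big|-|\nabla v(x)z|\Big)dx.$$

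We show that $|\Gamma(z)|\le CD_\lambda/|z|$. This is enough, because $1/|z|$ is integrable on $A$ for $n\ge2$. Define

$$\vartheta(x)=\int_{-1/2}^{1/2}y(x+sz)\,ds-v(x),\qquad w(x)=y(x+\tfrac z2)-y(x-\tfrac z2)-\nabla v(x)z.$$

Both functions are supported in $\Omega_1$, and $w=(z\cdot\nabla)\vartheta$ in the sense of distributions. Write $y=v+(y-v)$ and apply Taylor's formula to $v$. This bounds $|w|$ and $|\vartheta|$ by constant multiples of averages of translates of $|y-v|+|\nabla^2v|$. By Jensen's inequality and Lemma 7,

$$\int\big[h(|w|)+h(|\vartheta|)\big]\le CD_\lambda.$$

Let $q_0=\nabla v\,\hat z/\max\{|\nabla v\,\hat z|,1/2\}$. We have

$$\big||\nabla v\,z+w|-|\nabla v\,z|-q_0\cdot w\big|\le Ch(|w|)/|z|+Ch(\varphi).$$

Where $|\nabla v\,\hat z|\ge1/2$, this follows from (7). Elsewhere $\varphi\ge1/2$, and the left side is at most $2|w|\le2h(|w|)+1$. Integrating over $\Omega_1$ gives $|\Gamma(z)-\int q_0\cdot w|\le CD_\lambda/|z|$.

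Finally, put $q=q_0*\eta$ and $f=|q-q_0|+|\nabla q|$. The function $f$ is bounded by a constant. Since $|\nabla q_0|\le2|\nabla^2v|$, we also have $\int h(f)\le CD_\lambda$. Integration by parts gives

$$\Big|\int q_0\cdot w\Big|=\Big|\int(q_0-q)\cdot w-\int\vartheta\cdot(z\cdot\nabla)q\Big|\le\int f\,(|w|+|\vartheta|).$$

Because $f$ is bounded, $fs\le C(h(f)+h(s))$ for all $s\ge0$. The last integral is therefore at most $CD_\lambda$. ∎

## Appendix D: Proofs of Lemmas 4–6

*Proof of Lemma 4:* Take $\lambda=1$, and let $Q$ be the cube with $Q'=\Omega_1$. Then $V\subset Q'$, and the last term of (19) vanishes. Lemmas 7 and 9 give $\nu\le CD$ and $|T|\le C\min\{LD,L^n\}$. By (19) and (3),

$$|V|\le CD+C\sqrt{|T|D}.$$

This proves the second and third inequalities. If $D\le c_0$, there are no bad tiles. Then $\det\nabla v$ never vanishes, so $V=\emptyset$.

Next apply Lemma 8 on $Q$. Since $\nabla v=I$ on at least half of $Q$, we have $|Q|\,h(|I-R|)\le CY$. Hence $\int h(|\nabla v-I|)\le CY$.

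Writing $u=(y-v)+(v-\mathrm{id})$ and using Jensen's inequality gives $\int h(|\Delta_zu|)\,dx\le CY$ for each $z\in A$. By (7),

$$G\le4\iint h(|\Delta_zu|)/|z|\le CY.\qquad∎$$

*Proof of Lemma 5:* Here $\lambda=1$, constants may depend on $k$, and $L$ is large enough that $P\le P_0$. By (10), (11) and Lemma 4,

$$0<D\le CL^{n-1},\qquad Y\asymp\sqrt L\,D.$$

Let $s=\gamma L$, with a small constant $\gamma$ to be fixed. For large $L$ we have $|V|\le CL^{n-1/2}\le s^n/2$. Sum (19) over cubes of side $s$ whose concentric halves tile $\mathbb R^n$. These cubes have bounded overlap. The union $T$ of their sets of chords satisfies $|T|\le CsD$. With $U=v-\mathrm{id}$, inequality (3) gives

$$Y\le C\sqrt s\,D+\frac Cs\int_T|U|.$$

The first term is at most $C\sqrt\gamma\,Y$. Fixing $\gamma$ small enough to absorb it, we obtain

$$LY\le C\int_T|U|.\tag{21}$$

We now bound the right side from above. Let $E=\operatorname{sym}\nabla U$. The Laplacian of $U$ equals $2\operatorname{div}E-\nabla\operatorname{tr}E$, and $U$ has compact support. Hence $|U(x)|\le C\int|E(x')||x-x'|^{1-n}dx'$.

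The potential $\Pi(x')=\int_T|x-x'|^{1-n}dx$ satisfies $\Pi\le C|T|^{1/n}$ and $\int_{\Omega_1}\Pi\le CL|T|$. By (18) and Lemmas 4 and 7, $|E|$ is at most the sum of a function with $L^2$ norm $C\sqrt D$ and a function with $L^1$ norm $CY$. Therefore

$$\int_T|U|\le C\int_{\Omega_1}|E|\,\Pi\le C|T|^{1/n}Y+C\big(DL|T|^{1+1/n}\big)^{1/2}.$$

Put $\alpha=D/L^{n-1}$. Since $|T|\le CLD=C\alpha L^n$ and $\sqrt L\,D\le CY$, the right side is at most $C(\alpha^{1/n}+\alpha^{1/(2n)})LY$. Comparison with (21) forces $\alpha\ge c$.

Thus $Y\ge cL^{n-1/2}$, and $|V|=Y-D\ge cL^{n-1/2}$ for large $L$. Finally, (21) gives $\|u\|_1\ge\|U\|_1\ge cL^{n+1/2}$. ∎

*Proof of Lemma 6:* We first claim that, for a small constant $\gamma$, every axis-parallel cube $Q\subset\Omega$ of side $s$ satisfies

$$\nu+\int_Qh(\varphi)\le\gamma s^{n-1}\quad\Longrightarrow\quad\int_Q|v-\mathrm{id}|>\gamma\delta s^{n+1}.\tag{22}$$

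Suppose the hypothesis holds and the conclusion fails. Since $s\ge\delta^{-2}$, inequality (3) gives $\nu+\int_Q\varphi\le C\sqrt\gamma\,\delta s^n$. By (19),

$$|V\cap Q'|\le C\delta|T|+C\sqrt\gamma\,\delta s^n.\tag{23}$$

For small $\delta$, this is at most $|Q'|/2$, so $|Q\setminus V|\ge|Q'|/2$. For small $\gamma$, this excludes the second alternative of Lemma 9. Hence $|T|\le C\gamma s^n$, and (23) improves to $|V\cap Q'|\le C\sqrt\gamma\,\delta s^n$.

Lemma 8 on $Q'$, including (18), now provides a rotation $R$ with

$$\int_{Q'}|\operatorname{tr}(R^T\nabla v)-n\lambda|\le C\sqrt\gamma\,\delta s^n.$$

Take $0\le\chi\le1$ supported in $Q'$, with $\int\chi\ge cs^n$ and $|\nabla\chi|\le C/s$. Integration by parts gives

$$\int\chi\operatorname{tr}(R^T\nabla v)\le\operatorname{tr}R\int\chi+\frac Cs\int_Q|v-\mathrm{id}|\le n\int\chi+C\gamma\delta s^n.$$

The last two displays imply $n\delta\int\chi\le C\sqrt\gamma\,\delta s^n$, which is false for small $\gamma$. This proves (22).

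The cube $\Omega$ contains a grid of at least $(L/(2s))^n$ disjoint cubes of side $s$. By Lemma 7, the quantities $\nu+\int_Qh(\varphi)$ sum over these cubes to at most $CD_\lambda\le Cc_1L^n/s$. If $c_1$ is small, at least half of the cubes satisfy the hypothesis of (22). Summing over them gives

$$\|u\|_1\ge\|v-\mathrm{id}\|_1\ge c\,\delta sL^n.\qquad∎$$
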